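# Replacing relative Karhunen-Loève operators by a direct sum of subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A relative Karhunen-Loève (K-L) operator is the best operator of a given rank for reproducing one class of patterns while suppressing noise and the other classes. In general it is not a projection. We ask how much is lost if $k$ classes must instead be extracted by the oblique projections of a single direct sum decomposition of a finite-dimensional space.

We prove that, for any noise and any nonnegative weights on the classes, the weighted error need grow by a factor of at most 50, with no increase in rank. Consequently there is a random decomposition under which every class has expected error at most 50 times its own optimum. If all nonzero eigenvalues of the Wiener filters of the classes are at least $1-\delta$, the factor is $4+O(\delta^{1/3})$, and 4 cannot be lowered. Projections that become orthogonal after whitening can lose a factor $\sqrt k/4$. The best constant in the general case, which lies between 4 and 50, is not determined.

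## 1 Introduction

Let $\mathcal H$ be an $N$-dimensional real or complex Hilbert space. Let $f_1,\dots,f_k$ be stochastic variables in $\mathcal H$ representing $k$ classes of patterns, and let $n$ be a noise. Their correlation operators are $R_1,\dots,R_k$ and $Q$, and we put $U=Q+\sum_jR_j$. An operator $B$ intended to extract the $j$-th class has the error

$$J_j[B]=E\|f_j-Bf_j\|^2+\sum_{i\ne j}E\|Bf_i\|^2+E\|Bn\|^2. \tag{1}$$

This is the criterion of Yamashita and Ogawa [1], with the other classes counted as noise. Its minimizer under a rank constraint is the relative K-L operator. More general rank-constrained problems for one operator are solved in [2], [3].

The subspace method [4] represents each class by a subspace. The relative K-L operator gives this up: as remarked in [1], it cannot be recovered from its range and null space. We ask for the price of returning to subspaces while keeping criterion (1). Thus we seek a decomposition $\mathcal H=\mathcal S_1\oplus\cdots\oplus\mathcal S_k\oplus\mathcal L$, where $\mathcal L$ is discarded. The projections $P_j$ onto $\mathcal S_j$ along the remaining summands satisfy

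$$P_iP_j=\delta_{ij}P_j. \tag{2}$$

Such oblique projections are widely used for separating signals [5]. The difficulty is that the relative K-L operators are chosen independently, whereas the $P_j$ compete for the same $N$ dimensions.

The classical approach is to whiten first. For invertible $U$, one takes

$$P_j=U^{1/2}p_jU^{-1/2}, \tag{3}$$

where the $p_j$ are orthogonal projections with mutually orthogonal ranges. For two classes this goes back to Fukunaga and Koontz [6].

For many classes, the closest result is due to de la Salle [7], who improved on [8], [9]. If $a_j\ge0$, $\sum_ja_j=I$, and a state $\varphi$ satisfies $\varphi(\sum_ja_j^2)>1-\epsilon$, then there are orthogonal projections $p_j$ with sum $I$ and $\varphi(\sum_j(a_j-p_j)^2)<9\epsilon$. Take $a_j=U^{-1/2}R_jU^{-1/2}$ and $\varphi=\operatorname{tr}[U\,\cdot\,]/\operatorname{tr}[U]$. Then eq.(3) loses at most a factor 10 in the unweighted sum of the errors, provided that $Q=0$.

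We show that this approach cannot be extended to noise or to individual classes, since the loss of eq.(3) is then unbounded. We also show that general oblique projections have a bounded loss in both situations. The idea of discarding some directions and correcting the others is taken from [7], [9]. The correction there is a polar decomposition. Ours comes from a generalized eigenvalue problem containing the weights, which prevents the correction from falling on heavily weighted classes.

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, respectively.

## 2 Mathematical preliminaries

We write $\mathcal R(A)$, $\mathcal N(A)$, $A^\dagger$ and $\|A\|_2$ for the range, null space, Moore-Penrose inverse and Schmidt norm of $A$. The scalar field is $\mathbb F$. The Schatten product is $(f\otimes\bar g)h=\langle h,g\rangle f$.

For $A\ge0$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues, continued by zeros. We use Weyl's inequality

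$$\lambda_{a+b}(A+A')\le\lambda_a(A)+\lambda_{b+1}(A'). \tag{4}$$

The *positive index* of a Hermitian form is the largest dimension of a subspace on which it is positive definite. Every such subspace extends to one of this largest dimension. Enlarging the underlying space by one dimension raises the index by 0 or 1.

Let $B_j=R_jU^\dagger$ be the Wiener filter of the $j$-th class, and let $\varepsilon_j=J_j[B_j]$. Then

$$J_j[B]=\operatorname{tr}[R_j-BR_j-R_jB^*+BUB^*]=\varepsilon_j+\|(B-B_j)U^{1/2}\|_2^2. \tag{5}$$

Let $\varepsilon_j(M)$ be the minimum of $J_j[B]$ subject to $\dim\mathcal R(B)\le M$. By [1, Corollary 2],

$$\varepsilon_j(M)=\varepsilon_j+\sum_{a>M}\lambda_a(R_jU^\dagger R_j). \tag{6}$$

This is the error of the relative K-L operator of degree $M$ whenever that operator exists.

## 3 Projection systems

**Definition 1.** Let $M_1,\dots,M_k$ be nonnegative integers. Operators $P_1,\dots,P_k$ form a *projection system of degrees at most $(M_j)$* if they satisfy eq.(2) and $\dim\mathcal R(P_j)\le M_j$ for every $j$.

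**Theorem 1.** For any $R_j\ge0$, $Q\ge0$, degrees $M_j$ and weights $w_j\ge0$, there is a projection system of degrees at most $(M_j)$ such that

$$\sum_jw_jJ_j[P_j]\le\sum_jw_j\bigl(\varepsilon_j(M_j)+49\,\varepsilon_j\bigr). \tag{7}$$

In particular, the left side is at most $50\sum_jw_j\varepsilon_j(M_j)$.

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $0<\delta<1$, and assume that every nonzero eigenvalue of every $B_j$ is at least $1-\delta$. Then Theorem 1 holds with 49 replaced by $3+C_0\delta^{1/3}$, and hence with 50 replaced by $4+C_0\delta^{1/3}$.

Since the weights are arbitrary, these theorems also control the classes one by one.

**Corollary 1.** There is a probability distribution on at most $k+1$ projection systems of degrees at most $(M_j)$ such that

$$E\,J_j[P_j]\le50\,\varepsilon_j(M_j)\qquad\text{for every }j. \tag{8}$$

Under the assumption of Theorem 2, the number 50 can be replaced by $4+C_0\delta^{1/3}$.

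**Corollary 2.** There is a projection system of degrees at most $(M_j)$ such that $J_j[P_j]\le50k\,\varepsilon_j(M_j)$ for every $j$.

The next theorem gives the limits of these results. In its examples each $R_j$ has rank one, so that $\varepsilon_j(M)=\varepsilon_j$ for all $M\ge1$.

**Theorem 3.**

(i) For every $k\ge2$ there are classes with $Q=0$ for which every projection system satisfies

$$\sum_jJ_j[P_j]\ge(4-o(1))\sum_j\varepsilon_j\qquad(k\to\infty)$$

and $J_j[P_j]\ge k\varepsilon_j>0$ for at least one $j$.

(ii) For every $k\ge16$ there are classes and a noise of rank one, with $U$ invertible, for which every system of the form (3) satisfies

$$\sum_jJ_j[P_j]\ge\frac{\sqrt k}{4}\sum_j\varepsilon_j>0.$$

In both cases the nonzero eigenvalue of each $B_j$ is at least $1-1/k$.

Part (i) shows that the number 4 in Theorem 2 and the order $k$ in Corollary 2 are optimal. It also shows that Corollary 1 needs randomization. On the data of part (ii), whitening loses an unbounded factor, while Theorem 2 loses at most $4+o(1)$.

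For one signal and one noise ($k=1$), the best factor is 2, and whitening on $\mathcal R(U)$ as in [6] suffices. Let $p$ be the spectral projection of $a=U^{-1/2}R_1U^{-1/2}$ for the interval $(1/2,1]$. Then $(p-a)^2\le a-a^2$, so eqs.(3) and (5) give $J_1[P_1]\le2\varepsilon_1$. Lemma 4 below imposes the degree. Conversely, let $U=2I$ and let $R_1$ be an orthogonal projection of rank one. Then $\varepsilon_1(1)=1/2$, while every idempotent $P$ has $\|P-B_1\|_2\ge1/2$ and hence $J_1[P]\ge1$.

## 4 Proofs of Theorems 1 and 2

We may assume that $U$ is invertible. Otherwise we work on $\mathcal R(U)$ and extend all operators by zero.

Let $\mathcal K$ be the external orthogonal sum of $\mathcal K_0=\mathcal R(Q)$ and the spaces $\mathcal K_j=\mathcal R(R_j)$. Let $E_j$ be the orthogonal projection onto $\mathcal K_j$. Define $Z:\mathcal H\to\mathcal K$ and $K$ by

$$Zh=(Q^{1/2}h,R_1^{1/2}h,\dots,R_k^{1/2}h),\qquad K=I-ZU^{-1}Z^*. \tag{9}$$

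Then $Z$ is injective and $K$ is the orthogonal projection onto $\mathcal R(Z)^\perp$. Let $r$ be its rank. Eq.(1) becomes

$$J_j[B]=\|E_jZ-ZB^*\|_2^2,\qquad \varepsilon_j=\|KE_jZ\|_2^2. \tag{10}$$

We prepare four lemmas.

**Lemma 1.** Let $X$ be an idempotent in $\mathcal K$ whose range is invariant under every $E_j$. Let $T$ satisfy $KT=K$ and $XT=0$. Then the equations

$$ZP_j^*=(I-T)E_jXZ \tag{11}$$

define operators $P_j$ satisfying eq.(2).

**Proof.** Since $K(I-T)=0$, the right side of eq.(11) has its range in $\mathcal R(Z)$. Hence $P_j$ is well defined. From $X(I-T)=X$ and $XE_jX=E_jX$ we obtain

$$ZP_i^*P_j^*=(I-T)E_iX(I-T)E_jXZ=(I-T)E_iE_jXZ=\delta_{ij}ZP_j^*.\qquad\square$$

Fix positive parameters $\delta,\rho,\theta$, and put

$$\gamma=\frac{\delta}{\rho^2},\qquad c=1-\theta-\rho^2,\qquad \beta=\rho\sqrt{\frac{1-c}{c}}.$$

We assume that $\gamma<1/2$, $\rho^2<\theta$, $c>0$ and $\beta<1$. Define

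$$C_1=\frac1{(1-2\gamma)(\theta-\rho^2)},\qquad C_2=\frac1{\sqrt c\,(1-\beta)}. \tag{12}$$

If $w_j>0$, let $\mathcal K_j'\subset\mathcal K_j$ be spanned by the eigenvectors of $E_jKE_j$ in $\mathcal K_j$ with eigenvalues at most $\delta$. If $w_j=0$, let $\mathcal K_j'=\{0\}$. Let $E_j'$ be the orthogonal projection onto $\mathcal K_j'$.

Choose an orthonormal basis $\{e_l\}_{l\in\Lambda_j}$ of $\mathcal K_j'$ which diagonalizes $E_j'ZZ^*E_j'$. Let $\Lambda$ be the disjoint union of the $\Lambda_j$. For $l\in\Lambda_j$, put

$$w_l=w_j,\qquad z_l=Z^*e_l,\qquad m_l=\|z_l\|^2,\qquad u_l=Ke_l.$$

Then $\|u_l\|^2\le\delta$, and the $z_l$ belonging to one class are mutually orthogonal.

The spectral splitting of $E_jKE_j$ divides $\varepsilon=\sum_jw_j\varepsilon_j$ into two nonnegative parts $\varepsilon'$ and $\varepsilon''$, with

$$\varepsilon'=\sum_{l\in\Lambda}w_lm_l\|u_l\|^2,\qquad \sum_jw_j\|(E_j-E_j')Z\|_2^2\le\frac{\varepsilon''}{\delta}. \tag{13}$$

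For $t>0$, define operators in $\mathcal R(K)$ by

$$F(t)=\sum_{l\in\Lambda}\frac{w_l}{w_l+t}\,u_l\otimes\bar u_l,\qquad G=\sum_{l\in\Lambda}w_lm_l\,u_l\otimes\bar u_l. \tag{14}$$

Note that $\operatorname{tr}[G]=\varepsilon'$. For $1\le a\le r$, let $t_a$ be the largest $t>0$ with $\lambda_a(F(t))\ge\theta$, and let $t_a=0$ if there is no such $t$. Then $t_1\ge\cdots\ge t_r$. Let $q$ be the number of positive $t_a$.

The next lemma selects the directions to be discarded.

**Lemma 2.** There are a set $\Gamma\subset\Lambda$ and orthonormal vectors $d_1,\dots,d_q$ in $\operatorname{span}\{e_i:i\in\Gamma\}$ such that $\|Kd\|<\rho\|d\|$ for every nonzero $d$ in their span, and

$$\sum_{i\in\Gamma}w_im_i+\sum_{a=1}^qt_a\|Z^*d_a\|^2\le C_1\varepsilon'. \tag{15}$$

**Proof.** We enlarge $\Gamma$ by one index at a time, starting from the empty set. Suppose that $|\Gamma|=b$.

Let $g$ be the number of eigenvalues of $A=\sum_{i\in\Gamma}u_i\otimes\bar u_i$ which are at least $\rho^2$. Since $\operatorname{tr}[A]\le\delta b$, we have $g\le\gamma b$. The form $\rho^2\|d\|^2-\|Kd\|^2$ has positive index $b-g$ on $\operatorname{span}\{e_i:i\in\Gamma\}$. We stop if this index equals $q$.

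Otherwise let $a=b-g+1\le q$, and let $F'$ be the part of the sum $F(t_a)$ with $l\notin\Gamma$. Since $F(t_a)\le F'+A$, eq.(4) gives

$$\lambda_{a-g}(F')\ge\theta-\rho^2>0,\qquad\text{where } a-g=b-2g+1\ge(1-2\gamma)(b+1). \tag{16}$$

In particular $\Gamma\ne\Lambda$. Add to $\Gamma$ an index $i\notin\Gamma$ minimizing $m_i(w_i+t_a)$. Call this minimum $h_b$, and put $\tau_i=t_a$. By minimality, $G\ge h_bF'$. Therefore

$$(\theta-\rho^2)h_b\le\lambda_{a-g}(G)\le\frac1{1-2\gamma}\int_{(1-2\gamma)b}^{(1-2\gamma)(b+1)}\lambda_{\lceil s\rceil}(G)\,ds.$$

The process stops because $\Lambda$ is finite. Summing over its steps, we obtain

$$\sum_{i\in\Gamma}m_i(w_i+\tau_i)\le C_1\operatorname{tr}[G]=C_1\varepsilon'. \tag{17}$$

Whenever the index rises from $a-1$ to $a$, extend $\operatorname{span}\{d_1,\dots,d_{a-1}\}$ by one dimension within the current space, keeping the form positive definite. Let $d_a$ be a unit vector of the extension orthogonal to the earlier ones.

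The vector $d_a$ involves only indices with $\tau_i\ge t_a$. Hence, for every $s>0$,

$$\sum_{a:\,t_a>s}d_a\otimes\bar d_a\le\sum_{i\in\Gamma:\,\tau_i>s}e_i\otimes\bar e_i.$$

Integrating over $s$ and taking the trace against $ZZ^*$ gives $\sum_at_a\|Z^*d_a\|^2\le\sum_i\tau_im_i$. Eq.(15) now follows from eq.(17). $\square$

Let $\Pi$ be the orthogonal projection onto the retained directions, and let $W$ carry their weights:

$$\Pi=\sum_{l\in\Lambda\setminus\Gamma}e_l\otimes\bar e_l,\qquad W=\sum_{l\in\Lambda\setminus\Gamma}w_l\,e_l\otimes\bar e_l.$$

Let $\mathcal K^\circ=\{d_1,\dots,d_q\}^\perp$. This space contains $\mathcal R(\Pi)$ and is invariant under $W$.

**Lemma 3.** There is a linear map $V:\mathbb F^r\to\mathcal K^\circ$ such that, for every $\xi$,

$$\|KV\xi\|^2\ge c\,(\|V\xi\|^2+\|\xi\|^2),\qquad \langle WV\xi,V\xi\rangle\le\sum_{a=1}^rt_a|\xi_a|^2. \tag{18}$$

**Proof.** Let $\mathcal W=\mathcal K^\circ\cap\mathcal N(W)$. Choose $\rho_0<\rho$ so close to $\rho$ that $\|Kd\|\le\rho_0\|d\|$ on the span of the $d_a$. We can also arrange that $c_0=1-\theta-\rho_0^2$ is not an eigenvalue of the compression of $K$ to $\mathcal W$. Note that $c_0>c$.

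On $\mathcal K^\circ$, consider the forms

$$\Phi(\nu)=c_0^{-1}\|K\nu\|^2-\|\nu\|^2,\qquad \Psi(\nu)=\langle W\nu,\nu\rangle.$$

The form $\Phi$ is nondegenerate on $\mathcal W$, so $\mathcal K^\circ$ is the direct sum of $\mathcal W$ and its $\Phi$-orthogonal complement. The form $\Psi$ has kernel $\mathcal W$ and is positive definite on that complement. Hence some basis of $\mathcal K^\circ$ diagonalizes both forms.

Let $P^\circ$ be the orthogonal projection onto $\mathcal K^\circ$. The substitution $\nu=(I+W/t)^{-1/2}\nu'$ shows that the positive index of $\Phi-\Psi/t$ is the number of eigenvalues greater than $c_0$ of $K(I+W/t)^{-1}P^\circ K$. This operator satisfies

$$K(I+W/t)^{-1}P^\circ K=K-\sum_{a=1}^qKd_a\otimes\overline{Kd_a}-\sum_{l\notin\Gamma}\frac{w_l}{w_l+t}u_l\otimes\bar u_l\ \ge\ (1-\rho_0^2)K-F(t). \tag{19}$$

If $t>t_a$, then $F(t)$ has at most $a-1$ eigenvalues which are at least $\theta$. By eq.(19), the index of $\Phi-\Psi/t$ is then at least $r-a+1$.

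Taking $a=1$ shows that $\Phi$ has index at least $r$. Its index cannot exceed the rank $r$ of $K$. Thus exactly $r$ basis vectors $\nu_1,\dots,\nu_r$ have $\Phi(\nu_a)>0$. Normalize them by $\Phi(\nu_a)=1$, and order them so that $s_a=\Psi(\nu_a)$ is nonincreasing.

The index of $\Phi-\Psi/t$ is the number of $a$ with $s_a<t$. The preceding count therefore gives $s_a\le t_a$. The map $V\xi=\sum_a\xi_a\nu_a$ satisfies eq.(18). $\square$

The last lemma imposes the degrees.

**Lemma 4.** If $P_1,\dots,P_k$ satisfy eq.(2), there is a projection system $(P_j')$ of degrees at most $(M_j)$ with

$$J_j[P_j']\le J_j[P_j]+\varepsilon_j(M_j)-\varepsilon_j\qquad\text{for every }j. \tag{20}$$

**Proof.** Let $C=R_jU^{-1}R_j$, and diagonalize its compression to $\mathcal R(P_j)$. Let $\Pi_j'$ be the orthogonal projection onto the first $M_j$ eigenvectors, or onto all of them if there are fewer. Let $\Pi_j''$ be the orthogonal projection onto the others.

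Put $P_j'=\Pi_j'P_j$. These operators satisfy eq.(2), because $P_i\Pi_j'=\delta_{ij}\Pi_j'$. Moreover,

$$P_jR_j+R_jP_j^*-P_jUP_j^*=C-(P_j-B_j)U(P_j-B_j)^*\le C.$$

By eq.(5), $J_j[P_j']-J_j[P_j]$ is the trace of $\Pi_j''$ times the left side. It is therefore at most $\operatorname{tr}[\Pi_j''C]$, which is at most $\sum_{a>M_j}\lambda_a(C)$ by interlacing. Eq.(6) completes the proof. $\square$

**Proof of Theorem 1.** Define $D:\mathbb F^r\to\mathcal K$ by $D\xi=\sum_{a\le q}\xi_ad_a$. Then $D^*V=0$ and $\Pi D=0$. Put $Y_\pm=V\pm D$.

The first inequality of eq.(18), together with $\|KV\xi\|\le\|V\xi\|$, gives $\|\xi\|^2\le(c^{-1}-1)\|KV\xi\|^2$. Hence

$$\|Y_\pm\xi\|\le c^{-1/2}\|KV\xi\|,\qquad \|KD\xi\|\le\beta\|KV\xi\|. \tag{21}$$

Thus $\|KY_\pm\xi\|\ge(1-\beta)\|KV\xi\|$, and $KY_\pm$ is a bijection from $\mathbb F^r$ onto $\mathcal R(K)$. Define

$$T_\pm=Y_\pm(KY_\pm)^{-1}K,\qquad X_\pm=\Pi(I\mp VD^*). \tag{22}$$

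If $r=0$, these mean $T_\pm=0$ and $X_\pm=\Pi$. We have $KT_\pm=K$ and

$$\|T_\pm y\|\le C_2\|Ky\|\qquad(y\in\mathcal K). \tag{23}$$

The operator $X_\pm$ is an idempotent with range $\mathcal R(\Pi)$, which is invariant under every $E_j$. Furthermore,

$$X_\pm Y_\pm=\Pi V(I-D^*D)=0.$$

Indeed, if $\xi$ is supported on the indices $a>q$, then eq.(18) gives $\langle WV\xi,V\xi\rangle=0$, and so $\Pi V\xi=0$. Hence Lemma 1 yields a system $(P_j^\pm)$ for each sign.

Put $S=\Pi VD^*Z$, so that $X_\pm Z=\Pi Z\mp S$. By eq.(11),

$$E_jZ-Z(P_j^\pm)^*=\bigl(E_j(I-\Pi)Z\pm E_jS\bigr)+T_\pm E_j\Pi Z\mp T_\pm E_jS. \tag{24}$$

For a family of operators $(A_j)$, write $\|(A_j)\|_w^2=\sum_jw_j\|A_j\|_2^2$. The second inequality of eq.(18) gives

$$\|(E_jS)\|_w^2=\operatorname{tr}[S^*WS]\le\sum_{a=1}^qt_a\|Z^*d_a\|^2\le C_1\varepsilon'. \tag{25}$$

The three terms of eq.(24) satisfy

$$\|(E_j(I-\Pi)Z\pm E_jS)\|_w^2\le\varepsilon''/\delta+C_1\varepsilon', \tag{26}$$

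$$\|(T_\pm E_j\Pi Z)\|_w^2\le C_2^2\,\varepsilon', \tag{27}$$

$$\|(T_\pm E_jS)\|_w^2\le C_2^2\,\delta\,C_1\varepsilon'. \tag{28}$$

In eq.(26), the two summands have orthogonal ranges, and we use eqs.(13), (15) and the first inequality of eq.(25). Eq.(27) follows from eq.(23) and the orthogonality of the $z_l$ within each class. Eq.(28) follows from eqs.(23) and (25), since $\mathcal R(E_jS)\subset\mathcal K_j'$ and $\|Ky\|^2\le\delta\|y\|^2$ there.

Now choose $\delta=1/32$, $\rho^2=1/8$ and $\theta=1/4$. Then $\gamma=1/4$, $c=5/8$, $\beta^2=3/40$, $C_1=16$ and $C_2<7/4$. Hence $C_2(1+\sqrt{\delta C_1})<3$. Eq.(10), the triangle inequality and the Schwarz inequality give

$$\sum_jw_jJ_j[P_j^+]\le\Bigl(\sqrt{32\varepsilon''+16\varepsilon'}+3\sqrt{\varepsilon'}\Bigr)^2\le\Bigl(1+\frac9{16}\Bigr)(32\varepsilon''+32\varepsilon')=50\,\varepsilon.$$

Lemma 4 yields eq.(7). $\square$

**Proof of Theorem 2.** If $\delta>1/27$, the assertion follows from Theorem 1 with $C_0\ge138$. Let $\delta\le1/27$, and use the construction above with $\rho=\delta^{1/3}$ and $\theta=1/2$. The conditions on the parameters hold, and

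$$C_1=2+O(\delta^{1/3}),\qquad C_2^2=2+O(\delta^{1/3}),\qquad \beta=O(\delta^{1/3}) \tag{29}$$

with absolute constants.

On $\mathcal K_j$ we have $E_jKE_j=I-R_j^{1/2}U^{-1}R_j^{1/2}$. Its eigenvalues are the numbers $1-\lambda$, where $\lambda$ runs over the nonzero eigenvalues of $B_j$. Thus $\mathcal K_j'=\mathcal K_j$ whenever $w_j>0$, and $\varepsilon''=0$.

We estimate the inner product of the first two terms of eq.(24). For $w_j>0$, the orthogonality of the $z_l$ gives $E_j\Pi ZZ^*(I-\Pi)E_j=0$. Hence $E_j(I-\Pi)Z$ and $T_\pm E_j\Pi Z$ are orthogonal in the Schmidt inner product.

It remains to treat $\pm E_jS$, and here we average over the sign. For $y\in\mathcal K$, let $\xi_\pm=(KY_\pm)^{-1}Ky$. Then $KV(\xi_+-\xi_-)=-KD(\xi_++\xi_-)$. Eqs.(18) and (21) yield

$$\|\Pi(T_+-T_-)y\|\le\|V(\xi_+-\xi_-)\|\le2\beta C_2\|Ky\|. \tag{30}$$

Since $S=\Pi S$, the mean over the two signs of $\pm2\operatorname{Re}\langle(E_jS),(T_\pm E_j\Pi Z)\rangle_w$ is at most $2\beta C_2\sqrt{C_1}\,\varepsilon$. By eqs.(26)–(28), one of the signs therefore satisfies

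$$\sum_jw_jJ_j[P_j^\pm]\le\Bigl(\sqrt{C_1+C_2^2+2\beta C_2\sqrt{C_1}}+C_2\sqrt{\delta C_1}\Bigr)^2\varepsilon.$$

By eq.(29), the coefficient is $4+O(\delta^{1/3})$. Lemma 4 completes the proof. $\square$

**Proof of Corollaries 1 and 2.** Let $C$ be the factor in question, and let $b_j=C\varepsilon_j(M_j)$. Let $\mathcal V\subset\mathbb R^k$ be the set of error vectors $(J_j[P_j])$ of projection systems of degrees at most $(M_j)$.

For every $\eta>0$, the convex hull of $\mathcal V$ meets $\{y:y_j<b_j+\eta\text{ for all }j\}$. Otherwise a separating hyperplane would give nonnegative weights contradicting Theorem 1 or 2. By Carathéodory's theorem, a point of the intersection is a mixture of $k+1$ systems.

Let $\eta\to0$ along a sequence on which the $k+1$ probabilities converge. The systems with positive limiting probability are bounded, by eq.(5) and the invertibility of $U$. They converge along a subsequence, and both eq.(2) and the rank bounds pass to the limit. The other systems can be dropped, since errors are nonnegative. This proves Corollary 1.

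Under the distribution of eq.(8), a class with $\varepsilon_j(M_j)=0$ has error zero almost surely. The sum of $J_j[P_j]/\varepsilon_j(M_j)$ over the other classes has mean at most $50k$. Some outcome does not exceed this mean, which proves Corollary 2. $\square$

## 5 Proof of Theorem 3

**Proof of (i).** Let $g_1,\dots,g_k$ be unit vectors in $\mathbb F^{k-1}$ with $\langle g_i,g_j\rangle=-1/(k-1)$ for $i\ne j$. Put $\alpha=1-1/k$ and $R_j=\alpha\,g_j\otimes\bar g_j$. Then $U=I$, $B_j=R_j$ and $\varepsilon_j=\alpha/k$.

The ranks in a projection system add up to at most $k-1$. Hence some $P_j$ is zero, and its error is $\alpha=k\varepsilon_j$.

Put $\Delta_j=\|P_j-R_j\|_2^2$. By eq.(5), it suffices to show that $\sum_j\Delta_j\ge3-o(1)$. We may assume that $\sum_j\Delta_j\le3$ and that $k$ is large. Let $A=\{j:\Delta_j\le k^{-1/2}\}$, so that $k-|A|\le3\sqrt k$.

If $P_j=0$, then $\Delta_j=\alpha^2$. If $P_j$ has rank at least two, then $\Delta_j\ge1$, because the nonzero singular values of an idempotent are at least 1. Thus, for $j\in A$, the operator $P_j$ has rank one. It is not orthogonal to $R_j$, since $\Delta_j<\alpha^2$. It is therefore a multiple of $x_j\otimes\bar y_j$, where

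$$x_j=g_j+\xi_j,\qquad y_j=g_j+\eta_j,\qquad \xi_j,\eta_j\perp g_j.$$

Let $s_j=\|\xi_j\|^2+\|\eta_j\|^2$. The distance from $R_j$ to the line spanned by $x_j\otimes\bar y_j$ gives

$$\Delta_j\ge\alpha^2\Bigl(1-\frac1{\|x_j\|^2\|y_j\|^2}\Bigr)\ge\frac{\alpha^2s_j}{1+s_j}. \tag{31}$$

Hence $s_j\le(1+o(1))\Delta_j=o(1)$, uniformly for $j\in A$.

Let $g,\xi,\eta$ be the sums of $g_j,\xi_j,\eta_j$ over $A$, each divided by $\sqrt{|A|}$. Eq.(2) implies $\langle x_i,y_j\rangle=0$ for $i\ne j$, while $\langle x_j,y_j\rangle=1+o(1)$. Therefore

$$\langle g+\xi,g+\eta\rangle=1+o(1).$$

On the other hand,

$$\|g\|^2=\frac{k-|A|}{k-1}=o(1),\qquad \|\xi\|^2+\|\eta\|^2\le\sum_{j\in A}s_j=O(1).$$

It follows that $\langle\xi,\eta\rangle=1+o(1)$, and so $\sum_{j\in A}s_j\ge2-o(1)$. Thus $\sum_{j\in A}\Delta_j\ge2-o(1)$. A zero projection adds a further $\alpha^2=1-o(1)$. $\square$

**Proof of (ii).** Let $e_1,\dots,e_k$ be the standard basis of $\mathbb F^k$. Let $g=k^{-1/2}\sum_je_j$ and $\eta=2/\sqrt k\le1/2$. Define

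$$U=I+(k-1)\,g\otimes\bar g,\qquad Q=\eta k\,g\otimes\bar g,\qquad R_j=(U-Q)^{1/2}(e_j\otimes\bar e_j)(U-Q)^{1/2}. \tag{32}$$

Then $U=Q+\sum_jR_j$ and $\operatorname{tr}[R_j]=2-1/k-\eta\in[1,2]$. Moreover,

$$a_j=U^{-1/2}R_jU^{-1/2}=v_j\otimes\bar v_j,\qquad v_j=(I-\eta\,g\otimes\bar g)^{1/2}e_j.$$

The nonzero eigenvalue of $B_j$ is $\|v_j\|^2=1-\eta/k$. Hence $\varepsilon_j=(\eta/k)\operatorname{tr}[R_j]$ and $0<\sum_j\varepsilon_j\le4/\sqrt k$.

It suffices to show that every system (3) has total error at least 1. If some $p_j$ is zero, then $J_j[P_j]=\operatorname{tr}[R_j]\ge1$. Otherwise $\sum_jp_j=I$, so that

$$\sum_j\|p_jg\|^2=1,\qquad \sum_j\|a_jg\|^2\le\sum_j|\langle g,v_j\rangle|^2=1-\eta.$$

Since $U\ge k\,g\otimes\bar g$, eq.(5) and the triangle inequality give

$$\sum_jJ_j[P_j]\ge k\sum_j\|(p_j-a_j)g\|^2\ge k\bigl(1-\sqrt{1-\eta}\bigr)^2\ge\frac{k\eta^2}{4}=1.\qquad\square$$

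## 6 Conclusion

Relative K-L operators for any number of classes, in any noise, can be replaced by the projections of one direct sum decomposition. The ranks do not increase, and any prescribed weighted error grows by a factor of at most 50. A random decomposition gives the same guarantee in expectation to every class at once. No bounded factor is possible for projections which are orthogonal after whitening.

As the nonzero eigenvalues of the Wiener filters tend to 1, the best worst-case factor tends to exactly 4. We have not proved that 4 suffices without this assumption.
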